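# A short convergence proof for the double-accelerated proximal augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai, Chen, Dai and Liu proposed an accelerated augmented Lagrangian method with a possibly indefinite proximal term for linearly constrained composite convex minimization. This paper gives a short, self-contained proof of their convergence and rate theorems. The key observation is that their lower bound on the proximal parameter matches a weighted Cauchy–Schwarz inequality. The resulting estimate shows both that a suitable energy is nonnegative and that it decreases. As in their theorems, we assume that a saddle point exists and that the growth of the Nesterov parameter $t_k$ is controlled by the proximal matrix and the convexity modulus of the nonsmooth term. We show that all cluster points are optimal, and that the Lagrangian residual, the objective gap and the constraint violation are $\mathcal O(1/t_{k-1}^2)$. This is $\mathcal O(1/k^2)$ when $t_k$ grows linearly. Their upper bound on the proximal parameter is not needed.

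**Keywords:** Augmented Lagrangian method, Indefinite proximal term, Energy sequence, Nonergodic convergence rate

**Mathematics Subject Classification (2010):** 65Y20, 90C25

## 1 Introduction

Given $A\in\mathbb R^{n\times m}$ and $b\in\mathbb R^n$, consider the problem

$$\min_{x\in\mathbb R^m}\ \theta(x):=f(x)+p(x)\qquad\text{s.t. } Ax=b. \tag{1.1}$$

The function $f:\mathbb R^m\to(-\infty,+\infty]$ is proper and lower semicontinuous, and $f-\frac{\mu_f}{2}\|\cdot\|^2$ is convex for some $\mu_f\ge0$. The function $p:\mathbb R^m\to\mathbb R$ is convex with an $L$-Lipschitz gradient. Throughout, we assume that the Lagrangian $\mathcal L(x,\lambda)=\theta(x)+\langle\lambda,Ax-b\rangle$ has a saddle point. Our aim is to simplify the analysis of the method introduced for (1.1) in [1].

### 1.1 Mathematical notation

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\mathbf I$ is the identity matrix. For symmetric $H$ we write $\|x\|_H^2=x^\top Hx$, which may be negative if $H$ is not positive semidefinite. The relation $H\preceq H'$ means that $H'-H$ is positive semidefinite. The subdifferential of $f$ is $\partial f$.

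### 1.2 Related work

He, Ma and Yuan [2] proved that the proximal augmented Lagrangian method (ALM) with fixed parameters tolerates an indefinite proximal term. They absorbed the negative part of that term into constraint residuals. Li and Yan [6] used the same mechanism for a primal-dual method. Accelerated proximal ALMs were studied by Xu [9] and by He, Huang and Fang [4], and an accelerated variant with indefinite regularization was given by Sun and Liu [8]. Convergence of the iterates of other accelerated ALMs is treated in [5].

The closest work is that of Bai, Chen, Dai and Liu [1], to whom the algorithm and both theorems below are due. Their proof introduces an energy and then corrects it twice to obtain a monotone sequence. It then applies the Robbins–Siegmund lemma, an argument with Fenchel conjugates, and a sequence lemma of He, Hu and Fang [3]. All our comparisons and statement numbers refer to the version of [1] with the title listed first in the references. We have not examined the proofs in its retitled revision.

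Several of our ingredients are known. The one-step estimate in Lemma 3.1 is the usual one for Nesterov-type schemes, as in [1, 4, 9]. Keeping a constraint residual in the energy follows [1, 2, 6]. The shifted multiplier in Theorem 3.2 appears as a conserved quantity in Luo [7, Eq. (37)], and our use of it is a direct form of the argument through [3, Lemma 4].

### 1.3 Methodology and contribution

We state the method of [1] with its relaxation step substituted into the primal and dual updates. This does not change the iterates.

**Algorithm 1.1** (AP-ALM [1]). *Choose $\beta>0$, $\alpha\in(0,2)$, $\gamma\in(0,2/\alpha)$, $r>\beta\|A^\top A\|$, $u_1=x_1\in\operatorname{dom}f$ and $\lambda_1\in\mathbb R^n$. With $s_k=\alpha/t_k$ and $\mathcal D_k=\tau_kr\mathbf I-\beta A^\top A$, compute for $k=1,2,\dots$*

$$\begin{cases}
\bar x_k=(1-s_k)x_k+s_ku_k,\\[2pt]
u_{k+1}=\arg\min\limits_u\Big\{f(u)+\langle A^\top\lambda_k+\nabla p(\bar x_k),u\rangle+\frac{\beta t_k}{2}\|Au-b\|^2+\frac{t_k}{2}\|u-u_k\|_{\mathcal D_k}^2\Big\},\\[2pt]
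x_{k+1}=(1-s_k)x_k+s_ku_{k+1},\\[2pt]
\lambda_{k+1}=\lambda_k+\alpha\gamma\beta t_k(Au_{k+1}-b).
\end{cases}$$

The sequence $\{t_k\}$ is nondecreasing with $t_0=\alpha$, the sequence $\{\tau_k\}$ is nonincreasing, and for all $k\ge1$,

$$t_k(t_k-\alpha)\le t_{k-1}^2, \tag{1.2}$$

$$\tau_k\ge\frac{2\alpha L/r+\alpha\gamma t_{k-1}^2/2+t_k^2}{t_k^2+t_{k-1}^2}, \tag{1.3}$$

$$(t_k^2-t_{k-1}^2)\mathcal D_k\preceq\mu_ft_{k-1}\mathbf I. \tag{1.4}$$

We call these requirements, including the two monotonicity conditions, the *parameter conditions*. They imply $s_k\in(0,1]$. The quadratic part of the subproblem has Hessian $\tau_krt_k\mathbf I\succ0$, so $u_{k+1}$ is well defined.

Theorems 3.1 and 3.2 of [1] assume the parameter conditions, with (1.3) strict, and also $\tau_k\le1+2\alpha L/(rt_k^2)$. Our contributions are the following.

- **One inequality for the indefinite term.** We give the constraint residual in the energy the lagged weight $t_{k-1}^2$. The decrease of the energy is then bounded below by a quadratic form $Q_k$, which is nonnegative by (1.3) and Cauchy–Schwarz. The same form bounds the energy from below. This replaces the successive corrections in [1, Lemma 3.1, Corollary 3.1, Lemma 3.2].

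- **No auxiliary theorems.** The feasibility rate follows from one convex combination, and the optimality of cluster points from the closedness of the graph of $\partial f$. Neither sequence lemma nor any conjugate function is used.

- **Full strength.** Both theorems of [1] are proved under the parameter conditions alone, with explicit constants valid from $k=1$.

## 2 Technical preliminaries

A pair $(x^*,\lambda^*)$ is a saddle point of $\mathcal L$ exactly when

$$-A^\top\lambda^*\in\partial f(x^*)+\nabla p(x^*),\qquad Ax^*=b. \tag{2.1}$$

In that case $x^*$ solves (1.1) and $\lambda^*$ solves the dual problem $\max_\lambda\inf_x\mathcal L(x,\lambda)$. Fix any saddle point and put

$$\mathcal G(x)=\mathcal L(x,\lambda^*)-\mathcal L(x^*,\lambda^*)\ge0,\qquad e_k=u_k-x^*,\qquad d_k=u_{k+1}-u_k,$$

$$B=\beta A^\top A\succeq0,\qquad \mathcal D=r\mathbf I-B\succ0,\qquad \rho=1-\alpha\gamma/2\in(0,1).$$

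Since $Au_{k+1}-b=Ae_{k+1}$, the optimality condition of the subproblem is

$$-A^\top\lambda_k-t_kBe_{k+1}-t_k\mathcal D_kd_k\in\partial f(u_{k+1})+\nabla p(\bar x_k). \tag{2.2}$$

The next lemma is the only estimate that uses (1.3).

**Lemma 2.1** *Under the parameter conditions, for all $k\ge1$ and $v,w\in\mathbb R^m$,*

$$Q_k(v,w):=\|w-v\|^2_{t_k^2\mathcal D_k-\alpha L\mathbf I}+\rho t_{k-1}^2\|v\|_B^2+\rho t_k^2\|w\|_B^2\ \ge\ \frac{t_k^2}{2}\|w-v\|_{\mathcal D}^2 .$$

**Proof.** Let $\omega=t_{k-1}^2/(t_k^2+t_{k-1}^2)\le1/2$. Because $t_{k-1}\le t_k$, condition (1.3) gives $\tau_k\ge1-\rho\omega+\alpha L/(rt_k^2)$. Hence

$$t_k^2\mathcal D_k-\alpha L\mathbf I\ \succeq\ (1-\rho\omega)t_k^2\mathcal D-\rho\omega t_k^2B .$$

The triangle and Cauchy–Schwarz inequalities give

$$t_{k-1}^2\|v\|_B^2+t_k^2\|w\|_B^2\ \ge\ \frac{\|w-v\|_B^2}{t_{k-1}^{-2}+t_k^{-2}}\ =\ \omega t_k^2\|w-v\|_B^2 .$$

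The terms in $B$ cancel, leaving $Q_k(v,w)\ge(1-\rho\omega)t_k^2\|w-v\|_{\mathcal D}^2$. Finally, $1-\rho\omega\ge1/2$. ■

## 3 Main results

We first show that one energy sequence is nonincreasing, and then derive both theorems from it.

### 3.1 Energy sequence and its descent

Define

$$\mathbf E_k=\frac{2t_{k-1}^2}{\alpha}\mathcal G(x_k)+\frac{\|\lambda_k-\lambda^*\|^2}{\alpha\gamma\beta}+t_k^2\|e_k\|_{\mathcal D_k}^2+\rho t_{k-1}^2\|e_k\|_B^2. \tag{3.1}$$

**Lemma 3.1** *Under the parameter conditions, for all $k\ge1$,*

$$\mathbf E_{k+1}\le\mathbf E_k-Q_k(e_k,e_{k+1}) \tag{3.2}$$

*and*

$$\frac{2t_{k-1}^2}{\alpha}\mathcal G(x_k)+\frac{\|\lambda_k-\lambda^*\|^2}{\alpha\gamma\beta}+\frac{t_k^2}{2}\|e_k\|_{\mathcal D}^2\ \le\ \mathbf E_k\ \le\ \mathbf E_1. \tag{3.3}$$

**Proof.** Let $\phi$ be $\mathcal G$ with $p$ linearized at $\bar x_k$:

$$\phi(u)=f(u)+p(\bar x_k)+\langle\nabla p(\bar x_k),u-\bar x_k\rangle+\langle\lambda^*,Au-b\rangle-\theta(x^*).$$

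Then $\phi$ is convex with modulus $\mu_f$, and $\phi\le\mathcal G\le\phi+\frac L2\|\cdot-\bar x_k\|^2$. Since $x_{k+1}-\bar x_k=s_kd_k$, convexity gives

$$\mathcal G(x_{k+1})\le(1-s_k)\mathcal G(x_k)+s_k\phi(u_{k+1})+\frac{Ls_k^2}{2}\|d_k\|^2 .$$

By (2.2), the vector $g=-A^\top(\lambda_k-\lambda^*)-t_kBe_{k+1}-t_k\mathcal D_kd_k$ lies in $\partial\phi(u_{k+1})$. As $\phi(x^*)\le\mathcal G(x^*)=0$, it follows that

$$\phi(u_{k+1})\le\langle g,e_{k+1}\rangle-\frac{\mu_f}{2}\|e_{k+1}\|^2 .$$

Insert this into the preceding inequality and multiply by $2t_k^2/\alpha$. Using $\mathcal G\ge0$ and $t_k^2(1-s_k)\le t_{k-1}^2$, which is (1.2), we obtain

$$\begin{aligned}
\frac2\alpha\big[t_k^2\mathcal G(x_{k+1})-t_{k-1}^2\mathcal G(x_k)\big]\le{}&-2t_k\langle\lambda_k-\lambda^*,Ae_{k+1}\rangle-2t_k^2\|e_{k+1}\|_B^2\\
&-2t_k^2\langle\mathcal D_kd_k,e_{k+1}\rangle-\mu_ft_k\|e_{k+1}\|^2+\alpha L\|d_k\|^2 .
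\end{aligned}\tag{3.4}$$

The dual update gives

$$\frac{\|\lambda_{k+1}-\lambda^*\|^2-\|\lambda_k-\lambda^*\|^2}{\alpha\gamma\beta}=2t_k\langle\lambda_k-\lambda^*,Ae_{k+1}\rangle+\alpha\gamma t_k^2\|e_{k+1}\|_B^2. \tag{3.5}$$

Condition (1.4) at index $k+1$ and $\tau_{k+1}\le\tau_k$ give $t_{k+1}^2\mathcal D_{k+1}\preceq t_k^2\mathcal D_k+\mu_ft_k\mathbf I$. Since $e_k=e_{k+1}-d_k$, this yields

$$t_{k+1}^2\|e_{k+1}\|_{\mathcal D_{k+1}}^2-t_k^2\|e_k\|_{\mathcal D_k}^2\le2t_k^2\langle\mathcal D_kd_k,e_{k+1}\rangle-t_k^2\|d_k\|_{\mathcal D_k}^2+\mu_ft_k\|e_{k+1}\|^2. \tag{3.6}$$

The right-hand sides of (3.4)–(3.6) add up to

$$-\|d_k\|^2_{t_k^2\mathcal D_k-\alpha L\mathbf I}-2\rho t_k^2\|e_{k+1}\|_B^2 .$$

Adding the increment $\rho t_k^2\|e_{k+1}\|_B^2-\rho t_{k-1}^2\|e_k\|_B^2$ of the last term of (3.1) gives (3.2).

By Lemma 2.1, $Q_k\ge0$, so $\mathbf E_k\le\mathbf E_1$. The last two terms of (3.1) sum to $Q_k(e_k,0)+\alpha L\|e_k\|^2$, so the same lemma gives the lower bound in (3.3). ■

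### 3.2 Convergence analysis

The next two theorems contain Theorems 3.1 and 3.2 of [1], respectively. Their proofs are independent of each other.

**Theorem 3.1** *Under the parameter conditions, the iterates of Algorithm 1.1 satisfy:*

*(i) the sequences $x_{k+1}-x_k$, $\lambda_{k+1}-\lambda_k$, $x_k-u_k$ and $Ax_k-b$ tend to zero;*

*(ii) $\{(u_k,\lambda_k)\}$ is bounded and each of its cluster points is a saddle point of $\mathcal L$. In particular, every cluster point of $\{u_k\}$ or $\{x_k\}$ solves (1.1), and every cluster point of $\{\lambda_k\}$ solves the dual problem.*

**Proof.** By Lemma 3.1, $\sum_kQ_k(e_k,e_{k+1})\le\mathbf E_1$. Hence $Q_k(e_k,e_{k+1})\to0$, and Lemma 2.1 gives $t_kd_k\to0$ and thus $d_k\to0$. The matrices $\mathcal D_k$ are bounded because $0<\tau_k\le\tau_1$. So the first term of $Q_k(e_k,e_{k+1})$ tends to zero, and then so do the other two, which are nonnegative. Therefore

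$$t_kd_k\to0,\qquad t_kAe_{k+1}\to0. \tag{3.7}$$

In particular, $\lambda_{k+1}-\lambda_k\to0$ and $Au_k\to b$.

The difference $z_k=x_k-u_k$ satisfies $z_{k+1}=(1-s_k)(z_k-d_k)$. Given $\varepsilon>0$, (3.7) shows that $\|d_k\|\le\varepsilon s_k$ for all large $k$, and then

$$\|z_{k+1}\|-\varepsilon\le(1-s_k)\big(\|z_k\|-\varepsilon\big).$$

Condition (1.2) implies $t_k-\alpha\le t_{k-1}$, so $s_k\ge1/(k+1)$ and $\sum_ks_k=\infty$. Iterating the last inequality gives $\limsup_k\|z_k\|\le\varepsilon$. Thus $z_k\to0$. It follows that $Ax_k\to b$ and $x_{k+1}-x_k=s_k(d_k-z_k)\to0$, which proves (i).

Boundedness follows from (3.3). Suppose that $(u_k,\lambda_k)\to(u_\infty,\lambda_\infty)$ along a subsequence. Then $Au_\infty=b$, and both $u_{k+1}$ and $\bar x_k=u_k+(1-s_k)z_k$ tend to $u_\infty$ along that subsequence. Pass to the limit in (2.2), using (3.7) and the closedness of the graph of $\partial f$. This gives $-A^\top\lambda_\infty\in\partial f(u_\infty)+\nabla p(u_\infty)$, so $(u_\infty,\lambda_\infty)$ satisfies (2.1). By boundedness, a cluster point of either component extends to a cluster point of the pair. Together with $z_k\to0$, this proves (ii). ■

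**Theorem 3.2** *Let $(x^*,\lambda^*)$ be a saddle point of $\mathcal L$ and let the parameter conditions hold. Set*

$$c_1=\frac{\alpha\mathbf E_1}{2},\qquad c_2=\alpha^2\|Ax_1-b\|+2\sqrt{\frac{\alpha\mathbf E_1}{\gamma\beta}} .$$

*Then, for all $k\ge1$,*

$$\begin{cases}
\mathcal L(x_k,\lambda^*)-\mathcal L(x^*,\lambda^*)\le\dfrac{c_1}{t_{k-1}^2},\\[8pt]
\|Ax_k-b\|\le\dfrac{c_2}{t_{k-1}^2},\\[8pt]
|\theta(x_k)-\theta(x^*)|\le\dfrac{c_1+c_2\|\lambda^*\|}{t_{k-1}^2}.
\end{cases}\tag{3.8}$$

*Moreover, $\|u_k-x^*\|_{\mathcal D}^2\le2\mathbf E_1/t_k^2$.*

**Proof.** Inequality (3.3) gives the first bound in (3.8), the bound on $u_k$, and

$$\|\lambda_k-\lambda^*\|\le R:=\sqrt{\alpha\gamma\beta\mathbf E_1}.$$

Put $y_k=\lambda_k-\gamma\beta t_{k-1}^2(Ax_k-b)$ and $q_k=t_k(t_k-\alpha)/t_{k-1}^2$, so that $q_k\in[0,1]$ by (1.2). In $y_{k+1}$, the contributions of $u_{k+1}$ to $\lambda_{k+1}$ and to $x_{k+1}$ cancel, and we get

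$$y_{k+1}=\lambda_k-\gamma\beta t_k(t_k-\alpha)(Ax_k-b)=q_ky_k+(1-q_k)\lambda_k .$$

The closed ball with center $\lambda^*$ and radius $R+\gamma\beta\alpha^2\|Ax_1-b\|$ contains $y_1$ and every $\lambda_k$. By convexity it contains every $y_k$. Hence

$$\gamma\beta t_{k-1}^2\|Ax_k-b\|=\|\lambda_k-y_k\|\le2R+\gamma\beta\alpha^2\|Ax_1-b\|=\gamma\beta c_2,$$

which is the second bound. The third follows from $\theta(x_k)-\theta(x^*)=\mathcal G(x_k)-\langle\lambda^*,Ax_k-b\rangle$. ■

Replacing $c_1$ and $c_2$ by a common positive upper bound gives the exact form displayed in [1, Eq. (3.20)].

**Remark 3.1** These proofs also avoid two steps of [1] that need further justification. First, [1, Eq. (3.14)] multiplies an inequality by $(1-\tau_k)t_k^2+\alpha L/r$, which is negative on part of the admissible range of $\tau_k$ when $L>0$. Second, the Robbins–Siegmund lemma is applied there with the error term $\|u_{k+1}-u_k\|$, whose summability is not established.

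### 3.3 Choice of parameters

The bounds (3.8) are $\mathcal O(1/k^2)$ whenever $t_k$ grows linearly. If $\mu_f>0$, this is always achievable. Take

$$\tau_k=1+\frac{L}{\alpha r},\qquad t_k=\alpha+ck,\qquad 0<c\le\min\Big\{\frac\alpha2,\ \frac{\mu_f}{3(r+L/\alpha)}\Big\}.$$

Condition (1.3) holds because $t_k^2+t_{k-1}^2\ge2\alpha^2$ and $\alpha\gamma<2$. Conditions (1.2) and (1.4) follow from $t_k^2-t_{k-1}^2\le\min\{2ct_k,\,3ct_{k-1}\}$ and $\mathcal D_k\preceq(r+L/\alpha)\mathbf I$.

**Remark 3.2** Condition (1.4) is a hypothesis of both theorems in [1], but [1, Remark 3.1] suggests that it can be removed when $\mu_f=0$. It cannot simply be dropped from Theorem 3.2.

To see this, take $m=n=1$, $A=b=0$, $p=0$, $L=0$ and $f(x)=x^4/4$, with $\alpha=\beta=\gamma=r=\tau_k=x_1=1$ and $t_k=1+k/2$. Every condition of [1] other than (1.4) holds. The subproblem gives $u_k=u_{k+1}+u_{k+1}^3/t_k$, so $0<u_{k+1}<u_k\le1$ and

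$$\frac1{u_{k+1}}-\frac1{u_k}=\frac{u_{k+1}^2}{t_ku_k}\le\frac2{k+2}.$$

Thus $u_k\ge(1+2\ln k)^{-1}$. By induction $x_k\ge u_k$, so $\theta(x_k)-\theta(x^*)\ge\frac14(1+2\ln k)^{-4}$. This is not $\mathcal O(1/t_{k-1}^2)$.

## 4 Concluding remarks

Under the parameter conditions, the analysis of AP-ALM reduces to the descent inequality (3.2) and the Cauchy–Schwarz estimate of Lemma 2.1. The latter also explains the form of the threshold (1.3): two consecutive constraint residuals, with weights $t_{k-1}^2$ and $t_k^2$, offset the negative part of the proximal term. For $L=0$, $\alpha=1$ and constant $t_k$, the threshold becomes the value $(2+\gamma)/4$ of He, Ma and Yuan [2].
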